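# THE $n^{-8/9}$ BARRIER IN NADARAYA–WATSON REGRESSION WITH A UNIMODAL KERNEL, AND THE HÖLDER EXPONENT 1/3

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: nonparametric regression, kernel estimators, cross-validation, saturation, maxisets, convex integration

AMS 2020 subject classifications: Primary 62G08, Secondary 62G20, 41A40

## ABSTRACT

Univariate Nadaraya–Watson regression is considered, with the bandwidth cross-validated over a wide polynomial range. The kernel is a symmetric, unimodal, compactly supported density whose derivative has bounded variation. The regression function and design density are fixed and Hölder continuous, the density is compactly supported and positive where error is measured, and the noise is nondegenerate with bounded conditional moments. It is asked how fast the integrated square error can tend to zero, leaving aside an explicit family for which the bias term vanishes. Along all sample sizes the answer is $n^{-8/9}$, and the distributions attaining each rate between $n^{-4/5}$ and $n^{-8/9}$ are identified up to endpoint behavior. If the density has Hölder exponent $\alpha\ge1/3$, no subsequence of sample sizes does better. The value $1/3$ is sharp: for $\alpha<1/3$ the supremum of the exponents attainable along subsequences is $(2+2\alpha)/(2+3\alpha)$. Thus rougher designs permit faster convergence.

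## 1. INTRODUCTION

This paper determines how fast a cross-validated kernel regression estimator can converge when the kernel is one of the usual compactly supported ones, such as the Epanechnikov or the biweight.

Let $(X,Y),(X_1,Y_1),\ldots$ be independent and identically distributed in $\mathbb R^2$. Write $f$ for the density of $X$, and $m(x)$ and $V(x)$ for the mean and variance of $Y$ given $X=x$. With $K_h(x)=h^{-1}K(x/h)$, the estimator of Nadaraya (1964) and Watson (1964) is

$$m^*(x)=n^{-1}\sum_{i}K_h(x-X_i)Y_i\big/\hat f(x),\qquad \hat f(x)=n^{-1}\sum_iK_h(x-X_i),$$

where $0/0=0$. Härdle and Marron (1983) expressed the bias part of its error through the unexpanded quantity

$$s_2(h)=\int_0^1\frac{B_h(x)^2}{f(x)}\,dx,\qquad B_h(x)=\int K(t)[m(x+ht)-m(x)]f(x+ht)\,dt. \tag{1.1}$$

They also treated the estimator with $f$ in place of $\hat f$. Its bias functional $s_1(h)$ has $K_h*(mf)-mf$ in place of $B_h$, and they proposed $s_1$ as a measure of smoothness.

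What $s_1$ measures is a linear question, answered by classical saturation theory (Butzer and Nessel (1971)). In particular, for a symmetric density $K$, one cannot have $s_1(h)=o(h^4)$ unless $mf$ is linear on $(0,1)$. This is the familiar barrier $n^{-4/5}$. But $B_h$ is bilinear in $(m,f)$, so irregularity of one function may offset irregularity of the other. The question studied here is how small $s_2$ can be without vanishing, and what its smallness reveals about $m$ and $f$.

Under the assumptions of section 3 the answer has three parts.

1. The rate $n^{-4/5}$ can be beaten only if $f^2m'$ is constant. In that case $K$ behaves as a fourth order kernel, and the rate sustained over all $n$ measures the smoothness of $m$ up to order four.
2. There is a second barrier at $n^{-8/9}$. If $f$ has Hölder exponent $1/3$, it cannot be passed even along a subsequence, except by an explicit family with zero bias.
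3. For every $\alpha<1/3$ there are designs of Hölder exponent $\alpha$, outside that family, which pass the barrier by a power of $n$ along a subsequence, provided the bandwidth range is wide enough. The exact limit to this gain is found.

The source of the number $1/3$ is as follows. A ripple in $f$, of amplitude about $h$ and high frequency $\omega$, can be modulated so as to cancel the bias at bandwidth $h$. It leaves a residue of order $h/\omega$. A Hölder condition allows $\omega\approx h^{-1/\alpha}$, and $h^{1+1/\alpha}$ is smaller than $h^4$ just when $\alpha<1/3$. The main work is to show that no other kind of roughness does better.

Section 2 connects $s_2$ with cross-validation. Section 3 states the theorems and discusses earlier work. Sections 4, 5 and 6 contain the proofs.

## 2. THE ERROR OF THE CROSS-VALIDATED ESTIMATOR

Let $H_n=[n^{\delta-1},n^{-\delta}]$ for a small $\delta>0$. Let $m_j^*$ be $m^*$ computed without the $j$th observation, and let $\hat h$ minimize

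$$n^{-1}\sum_{j:\,X_j\in[0,1]}[Y_j-m_j^*(X_j)]^2$$

over $H_n$. Define

$$\mathrm{ISE}(h)=\int_0^1(m^*-m)^2f\,dx,\qquad \mathrm{MISE}^*(h)=E\int_0^1(m^*-m)^2\hat f^2f^{-1}dx .$$

The following known result is the only probabilistic tool needed. Suppose that $K$, $m$ and $f$ are Hölder continuous, that $K$ and $f$ have compact support, that $\int K=1$, that $f>0$ on $[0,1]$, and that $E[|Y|^k\mid X=x]$ is bounded in $x$ for each $k$. Then almost surely

$$\sup_{h\in H_n}\left|\frac{\mathrm{ISE}(h)}{\mathrm{MISE}^*(h)}-1\right|\to0,\qquad \frac{\mathrm{ISE}(\hat h)}{\inf_{H_n}\mathrm{ISE}}\to1 .$$

See Marron and Härdle (1986) and Theorem 1 of Härdle and Marron (1985).

Now $(m^*-m)\hat f$ is the average of the independent variables $K_h(x-X_i)[Y_i-m(x)]$. For symmetric $K$ these have mean $B_h(x)$. For continuous $V$ their second moment is $h^{-1}V(x)f(x)\int K^2+o(h^{-1})$. Hence, uniformly over $H_n$,

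$$\mathrm{MISE}^*(h)=\frac{v+o(1)}{nh}+s_2(h),\qquad v=\int K^2\int_0^1V .$$

If $v>0$ it follows that

$$\mathrm{ISE}(\hat h)/R_n\to1\ \text{ a.s.},\qquad\text{where}\quad R_n=\min_{h\in H_n}\Big\{\frac v{nh}+s_2(h)\Big\}. \tag{2.1}$$

The theorems are stated for the nonrandom sequence $R_n$. By (2.1), each of them holds almost surely with $\mathrm{ISE}(\hat h)$ in place of $R_n$.

## 3. ASSUMPTIONS AND THEOREMS

The following conditions are used throughout.

(A.1) $K$ is an even probability density, zero outside $[-1,1]$ and nonincreasing on $[0,\infty)$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.

(A.2) $m$ and $f$ are bounded and Hölder continuous, $f$ with exponent $\alpha\in(0,1]$. The density $f$ has compact support and is positive on $[0,1]$.

(A.3) Each conditional moment of $Y$ is bounded. The function $V$ is continuous, and positive on $[0,1]$.

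(A.4) $0<\delta<1/9$.

Let $U$ be an open interval on which $f>0$. Call $(m,f)$ **matched** on $U$ if $m\in C^1(U)$ and $f^2m'$ is constant there. Call it **exact** on $U$ if either $m$ is constant there, or the pair is matched and $f''=\lambda f$ for a constant $\lambda$.

For an exact pair, $B_h(x)=0$ whenever $[x-h,x+h]\subset U$. Indeed, in the nonconstant case both $f$ and $mf$ solve $y''=\lambda y$, and every solution satisfies $y(x+t)+y(x-t)=2\cosh(t\sqrt\lambda)\,y(x)$. The nonconstant functions $m$ which occur are fractional linear functions of $x$, $e^{bx}$ or $\tan bx$.

**Theorem 1:** Assume (A.1)–(A.4), and that $(m,f)$ is not exact on $(0,1)$.

(i) If $(m,f)$ is not matched on $(0,1)$, then $\liminf n^{4/5}R_n>0$.

(ii) If $\alpha\ge1/3$, then
$$\liminf_{h\to0}h^{-8}s_2(h)>0\qquad\text{and}\qquad\liminf_{n\to\infty} n^{8/9}R_n>0 .$$

(iii) If $\alpha<1/3$, then
$$\lim_{h\to0}h^{-2-2/\alpha}s_2(h)=\infty\qquad\text{and}\qquad\lim_{n\to\infty} n^{(2+2\alpha)/(2+3\alpha)}R_n=\infty .$$

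The exponent in (iii) exceeds $8/9$, and tends to $1$ as $\alpha\to0$. The next theorem shows that (iii) cannot be improved by any unbounded factor. In particular, (ii) fails for every $\alpha<1/3$.

Let $\|\cdot\|_\alpha$ be the Hölder norm on $[-1,2]$. Let $\mathcal F_\alpha$ be the set of strictly positive functions in the closure of $C^\infty[-1,2]$ under this norm.

**Theorem 2:** Assume (A.1). Let $0<\alpha<1/3$, $0<\delta<\alpha/(2+3\alpha)$ and $L_n\to\infty$. Then there is a distribution satisfying (A.2) and (A.3), with $(m,f)$ not exact on $(0,1)$, for which

$$\liminf_{n\to\infty}L_n^{-1}\,n^{(2+2\alpha)/(2+3\alpha)}R_n=0 .$$

On $[-1,2]$ the design density may be taken proportional to any member of a dense $G_\delta$ subset of $\mathcal F_\alpha$.

The last theorem concerns rates which hold for all $n$. Here the value of $\alpha$ plays no part. Write $\tilde g$ for the unitary Fourier transform, $W^r$ for the $L^2$ Sobolev space of order $r$, and

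$$[g]_t^2=\int_{1\le t|\xi|\le2}|\tilde g(\xi)|^2d\xi .$$

For $p<4$ let $\mathcal S^p$ be the Besov space $B^p_{2,\infty}$, consisting of those $g\in L^2$ with $[g]_t=O(t^p)$ as $t\to0$. Let $\mathcal S^4=W^4$. Note that $[g]_t=O(t^p)$ implies $g\in W^r$ for all $r<p$. As usual, $g\in\mathcal S^p_{loc}(U)$ means that $\chi g\in\mathcal S^p$ for all $\chi\in C_c^\infty(U)$.

**Theorem 3:** Assume (A.1)–(A.4), and let $2<p\le4$.

(i) If $R_n=O(n^{-2p/(2p+1)})$, then $(m,f)$ is matched on $(0,1)$ and $m\in\mathcal S^p_{loc}(0,1)$.

(ii) If $(m,f)$ is matched on an open interval $U\supset[0,1]$ and $m\in\mathcal S^p_{loc}(U)$, then $R_n=O(n^{-2p/(2p+1)})$.

(iii) If $R_n=o(n^{-8/9})$, then $(m,f)$ is exact on $(0,1)$.

As an example, let $m(x)=(1+x)^2$ and $f(x)\propto(1+x)^{-1/2}$ near $[0,1]$. This pair is matched but not exact, so $\mathrm{ISE}(\hat h)$ is precisely of order $n^{-8/9}$. Since $mf$ is not linear, the estimator which divides by the true $f$ has mean integrated square error of order at least $n^{-4/5}$. Estimating a known design density therefore improves the exponent here, as well as the constant.

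These are statements about a fixed distribution, so they do not conflict with the minimax bounds of Stone (1982). A matched design depends on the unknown $m$, but cross-validation exploits it without being told of it. Parts (i) and (ii) of Theorem 3 differ only at the endpoints of $[0,1]$. The uniform and Gaussian kernels are not covered by (A.1).

For smooth $m$ and $f$ it is classical that the leading bias term is a multiple of $h^2(f^2m')'/f^2$; see Rosenblatt (1969) and Fan (1992). The closest work on the vanishing of $B_h$ comes from the study of mean value properties, where the kernel is uniform.

- Bose (1965) and Kijowski (2018) derived differential equations from the weighted mean value property at all radii, for weights with classical or Sobolev derivatives.
- On the line, that property is the functional equation solved by Balogh, Ibrogimov and Mityagin (2016). The exact pairs are their solutions, and are not new.
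- For locally Lipschitz weights, Adamowicz, Kijowski and Soultanis (2020) characterized a mean value defect of order $o(h^2)$ by an elliptic equation. Lemma 1 below is a univariate counterpart for rougher weights.

Theorem 1(ii) obtains exactness from much less than the mean value property. It needs only a defect $o(h^4)$, along a single sequence of radii, with a weight of Hölder exponent $1/3$.

Theorem 3 is a maxiset theorem of the kind proved for linear density estimators by Kerkyacharian and Picard (1993). Its proof shows that a matched design turns $K$ into

$$K^\circ(t)=K(t)+\tfrac12(tK(t))',$$

the jackknifed kernel of Schucany and Sommers (1977) and Jones and Foster (1993). The ripple used for Theorem 2 is an idea of Nash (1954). Transitions from flexibility to rigidity at a Hölder exponent are known in geometry and fluid mechanics; see Conti, De Lellis and Székelyhidi (2012) and Isett (2018).

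## 4. PROOF OF THEOREM 1

Write $\|\cdot\|$ and $\|\cdot\|_I$ for the norms of $L^2(\mathbb R)$ and $L^2(I)$. Put $\Delta_sg(x)=g(x+s)-g(x)$ and $\mu_j=\int t^jK(t)dt$. Note that $s_2(h)$ is of the same order as $\|B_h\|^2_{[0,1]}$.

In this section $\chi\in C_c^\infty(0,1)$, and $h$ is small compared with the distance from the support of $\chi$ to the endpoints. Constants $C$ do not depend on $h$ or $\chi$. Those implied by $O(\cdot)$ may depend on $\chi$.

**Lemma 1:** If $\|B_h\|_{[0,1]}=o(h^2)$ along a sequence $h\to0$, then $(m,f)$ is matched on $(0,1)$.

*Proof of Lemma 1.* For bounded $\psi$ with compact support in $(0,1)$, the symmetry of $K$ gives

$$\int\psi fB_h=-\frac12\int K(t)\int f(x)f(x+ht)\,\Delta_{ht}m(x)\,\Delta_{ht}\psi(x)\,dx\,dt. \tag{4.1}$$

Take $\psi=\chi^2m$ and use the identity

$$\Delta_sm\,\Delta_s(\chi^2m)=[\Delta_s(\chi m)]^2-m(x)m(x+s)[\Delta_s\chi]^2 .$$

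This gives $\int K(t)\|\Delta_{ht}(\chi m)\|^2dt=O(h^2)$ along the sequence. By Plancherel's theorem and Fatou's lemma, $\chi m\in W^1$. Hence $h^{-1}\Delta_{ht}m\to tm'$ locally in $L^2$, uniformly in $|t|\le1$.

Dividing (4.1) by $h^2$ now gives $\int f^2m'\psi'=0$ for every $\psi\in C_c^\infty(0,1)$. So $m'=cf^{-2}$ for a constant $c$, and this function is continuous. ∎

If $c=0$ the pair is exact. Otherwise $m$ may be divided by $c$. In Lemmas 3, 4 and 5 it is accordingly assumed that, on $(0,1)$,

$$u:=m'=f^{-2}=e^{-2\phi},\qquad \phi:=\log f. \tag{4.2}$$

The increments of $f$, $u$ and $\phi$ are then bounded by constant multiples of one another.

Unimodality of $K$ enters only through the function

$$\sigma(\omega)=\int K(t)\,[2-2\cos\omega t-\omega t\sin\omega t]\,dt .$$

**Lemma 2:** $\sigma(\omega)/\omega^4\to\mu_4/12$ as $\omega\to0$, and $\sigma(\omega)/\min(\omega^4,1)$ is bounded away from $0$ and $\infty$. Moreover

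$$\int K^\circ(t)e^{i\omega t}dt=1-\sigma(\omega)/2. \tag{4.3}$$

*Proof of Lemma 2.* The limit follows from Taylor's theorem, and (4.3) from integration by parts. By (4.3) and the Riemann–Lebesgue lemma, $\sigma(\omega)\to2$ as $|\omega|\to\infty$. It remains to show that $\sigma(\omega)>0$ for $\omega>0$. Another integration by parts gives

$$\sigma(\omega)=\frac2\omega\int_0^1[-K'(t)]\,[\omega t(2+\cos\omega t)-3\sin\omega t]\,dt .$$

The first bracket is nonnegative and not almost everywhere zero. The second is positive for $t>0$, by the Cusa–Huygens inequality: the function $x-3\sin x/(2+\cos x)$ vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. ∎

The next lemma writes $fB_h$ as the derivative of a linear term plus a nonnegative term. Let $\nu$ be the measure $K(b-a)\,ds\,da\,db$ on $\{a<0<b,\ a<s<b\}$, and put

$$\Theta=\phi(x+ha)+\phi(x+hb)-2\phi(x+hs),\qquad N_h(x)=h^{-2}\int(e^\Theta-1-\Theta)\,d\nu .$$

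**Lemma 3:** There is an even function $P\in C^1(\mathbb R)$, zero outside $[-1,1]$, with $\int P(t)e^{i\omega t}dt=\sigma(\omega)/\omega^4$, such that

$$fB_h=h^4\,[(P_h*\phi)''+N_h]'\qquad\text{on }(h,1-h), \tag{4.4}$$

where $P_h(x)=h^{-1}P(x/h)$. If also $\phi\in W^1_{loc}(0,1)$, then as $h\to0$, in the sense of distributions on $(0,1)$,

$$h^{-4}fB_h\to\frac{\mu_4}{12}\,(\phi''+\phi'^2)'. \tag{4.5}$$

*Proof of Lemma 3.* The function

$$G(y,z)=f(y)f(z)[m(z)-m(y)]=\int_y^ze^{\phi(y)+\phi(z)-2\phi(s)}ds$$

is antisymmetric. Hence $f(x)B_h(x)=\int K_h(z-x)G(x,z)dz$ is the derivative of

$$\iint_{y<x<z}K_h(z-y)G(y,z)\,dy\,dz=h^2\int e^\Theta d\nu=h^2\int d\nu+h^2\int\Theta\,d\nu+h^4N_h .$$

The three marginals of $\nu$ have bounded densities supported in $[-1,1]$. So $\int\Theta\,d\nu=\int\ell(t)\phi(x+ht)dt$ for a bounded function $\ell$ supported there. Putting $b=a+t$ and integrating over $s$ and $a$,

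$$\int\ell(t)e^{i\omega t}dt=\int_0^1K(t)\Big[t(1+e^{i\omega t})-\frac{2(e^{i\omega t}-1)}{i\omega}\Big]\frac{1-e^{-i\omega t}}{i\omega}\,dt=-\frac{\sigma(\omega)}{\omega^2}.$$

This is even and vanishes to second order at $0$. Thus $\ell=P''$ with $P$ as described, and $\int\Theta\,d\nu=h^2(P_h*\phi)''$. This proves (4.4).

Now let $\phi\in W^1_{loc}$. Uniformly in $(a,b,s)$, the quotient $\Theta/h$ tends to $(a+b-2s)\phi'$ locally in $L^2$, and $\Theta$ tends to $0$ uniformly. Also

$$\int(a+b-2s)^2d\nu=\int_0^1K(t)\,\frac{t^4}3\,dt=\frac{\mu_4}6 .$$

So $N_h\to\mu_4\phi'^2/12$ locally in $L^1$. Since $\int P=\mu_4/12$, (4.5) follows. ∎

The difficulty is to prove that $\phi\in W^1_{loc}$. Define

$$\Omega(t)=\sup_{|s|\le t}\|\Delta_s(\chi\phi)\| .$$

Repeated use will be made of the fact that, for uniformly bounded $g$,

$$\|\Delta_s(\chi g)-\chi\Delta_sg\|=O(|s|). \tag{4.6}$$

The first step controls scales finer than $h$. This is the only place where the value of $\alpha$ matters.

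**Lemma 4:** If $\|B_h\|_{[0,1]}=O(h^{1+1/\alpha})$ along a sequence $h\to0$, then along that sequence, uniformly in $0<t\le h$,

$$\Omega(t)\le C\,(t/h)\,\Omega(h)+O(h).$$

*Proof of Lemma 4.* Put $F=K_h*f$ and $A=(K_h*(mf))'-mF'$. Since $B_h=K_h*(mf)-mF$,

$$B_h'=A-uF. \tag{4.7}$$

With $T(x,t)=f(x+ht)\int_0^tu(x+hs)ds$, differentiation gives

$$\begin{aligned}&hF'=-\int K'(t)f(x+ht)\,dt,\qquad h^2F''=\int f(x+ht)\,dK'(t),\\ &B_h/h=\int KT\,dt,\qquad A=-\int K'T\,dt,\qquad hA'=\int T\,dK'(t)-u\,hF' .\end{aligned} \tag{4.8}$$

In particular $|A|\le C$. Since $\int K'dt=0$ and $\int t\,dK'(t)=0$, one may subtract $f(x)$ from $f(x+ht)$ in the formula for $F'$, and $tf(x)u(x)$ from $T$ in the formula for $A'$. Let $\kappa$ be the finite measure $|dK'|+dt$ on $[-1,1]$. Then

$$|A'|+|F'|\le Ch^{-1}\int|\Delta_{ht}\phi|\,d\kappa(t)\le Ch^{\alpha-1}. \tag{4.9}$$

By (4.7) and (4.9), $|\Delta_sB_h'|\le C|s|^\alpha$ for $|s|\le h$. Take $\tau=h^{1/\alpha}\le h$ in the identity

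$$B_h'=\tau^{-1}\Delta_\tau B_h-\tau^{-1}\int_0^\tau\Delta_sB_h'\,ds .$$

For each compact $I\subset(0,1)$ this gives

$$\|B_h'\|_I\le2\tau^{-1}\|B_h\|_{[0,1]}+C\tau^\alpha=O(h). \tag{4.10}$$

Now write (4.7) as $u=g-B_h'/F$, where $g=A/F$ is bounded. By (4.6) and the first inequality of (4.9), $\|\chi g'\|\le Ch^{-1}\Omega(h)+O(1)$. So for $|s|\le t$, by (4.6) and (4.10),

$$\|\Delta_s(\chi\phi)\|\le C\|\chi\Delta_su\|+O(h)\le C\|\Delta_s(\chi g)\|+O(h)\le Ct\|\chi g'\|+O(h).$$

The lemma follows. ∎

The second step adapts the Caccioppoli estimate for elliptic equations with quadratic growth (see Giaquinta (1983)).

**Lemma 5:** If $\|B_h\|_{[0,1]}$ is both $O(h^4)$ and $O(h^{1+1/\alpha})$ along a sequence $h\to0$, then $\phi\in W^1_{loc}(0,1)$.

*Proof of Lemma 5.* Fix $x_0\in(0,1)$, and let $\eta>0$ be chosen later. Take $\chi$ equal to $1$ near $x_0$, with support in an open interval on which $\phi$ oscillates by at most $\eta$. Let $w$ be $P_h*\phi$ minus the constant which makes $\int\chi^2w=0$. For small $h$, $|w|\le C\eta$ on the support of $\chi$.

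By (4.4) and the bound $O(h^4)$, there are constants $\lambda_h$ such that

$$w''+N_h=\lambda_h+O(1)$$

uniformly on $(h,1-h)$. Multiply by $\chi^2w$ and integrate. The term in $\lambda_h$ disappears, leaving

$$\int\chi^2w'^2+2\int\chi\chi'ww'=\int\chi^2wN_h+O(1).$$

The left side is at least $\frac12\|\chi w'\|^2-O(1)$. On the right, $0\le N_h\le Ch^{-2}\int\Theta^2d\nu$, and $\|\chi\Theta\|\le4\Omega(h)+O(h)$ by (4.6). Furthermore

$$(P_h*(\chi\phi))'(x)-\chi(x)w'(x)=\int (P_h)'(x-y)[\chi(y)-\chi(x)]\phi(y)\,dy$$

is uniformly bounded and has bounded support. Therefore

$$\|(P_h*(\chi\phi))'\|^2\le C\eta\,h^{-2}\Omega(h)^2+O(1). \tag{4.11}$$

Put $\zeta=\chi\phi$ and let $\Lambda\ge2$. By Plancherel's theorem,

$$\Omega(h)^2\le h^2\int_{|\xi|\le\Lambda/h}\xi^2|\tilde\zeta|^2+4\int_{|\xi|>\Lambda/h}|\tilde\zeta|^2 .$$

By Lemma 2, $c_\Lambda=\inf_{0<|\omega|\le\Lambda}\sigma(\omega)/\omega^4$ is positive. The first integral is at most $c_\Lambda^{-2}$ times the left side of (4.11).

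For the second integral take $t=2h/\Lambda$. When $|\xi|t\ge2$,

$$t^{-1}\int_0^t|e^{i\xi s}-1|^2ds=2\Big(1-\frac{\sin\xi t}{\xi t}\Big)\ge1 .$$

So the second integral is at most $\Omega(2h/\Lambda)^2$, to which Lemma 4 applies. Altogether,

$$\Omega(h)^2\le C(\eta c_\Lambda^{-2}+\Lambda^{-2})\,\Omega(h)^2+O(h^2),$$

with $C$ independent of $\Lambda$, $\eta$ and $\chi$. Choose first $\Lambda$ and then $\eta$ so that the coefficient on the right is at most $1/2$. Then $\Omega(h)=O(h)$ along the sequence, and Fatou's lemma gives $\chi\phi\in W^1$. Since $x_0$ was arbitrary, the lemma follows. ∎

To finish the proof of Theorem 1, suppose that the assertion about $s_2$ in (ii) or (iii) fails. In either case $\|B_h\|_{[0,1]}$ is both $o(h^4)$ and $O(h^{1+1/\alpha})$ along some sequence. By Lemma 1, and because the pair is not exact, (4.2) may be assumed.

By Lemma 5 and (4.5), $\phi''+\phi'^2$ equals a constant $\lambda$. Then $\phi''$ is locally integrable, so $\phi'$ is continuous, and so $\phi\in C^2$. Thus $f''=\lambda f$ and the pair is exact, a contradiction.

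Finally, if $s_2(h)\ge Lh^{2p}$ for all small $h$, then for large $n$

$$R_n\ge c(v,p)\,L^{1/(2p+1)}n^{-2p/(2p+1)},\qquad c(v,p)>0 .$$

With $p=4$ and $p=1+1/\alpha$ this gives the assertions about $R_n$ in (ii) and (iii). With $p=2$ and Lemma 1 it gives (i). ∎

## 5. PROOF OF THEOREM 2

Write $B_h[m,f]$ for $B_h$, and note that it is linear in each argument. For positive $f$ on $[-1,2]$ let $m_f(x)=\int_0^xf^{-2}$. Put $p=1+1/\alpha>4$. Theorem 2 is a consequence of Baire's theorem and

**Lemma 6:** Let $f_0\in C^\infty[-1,2]$ be positive and let $\varepsilon>0$. There is a constant $C$ such that, for every sufficiently small $h$, some positive $f_1\in C^\infty[-1,2]$ satisfies

$$\|f_1-f_0\|_\alpha\le\varepsilon,\qquad\sup_{[0,1]}|B_h[m_{f_1},f_1]|\le Ch^p .$$

*Proof of Lemma 6.* First, a regression function is found whose bias under $f_0$ is negligible, but which is slightly too steep to be matched to $f_0$. Fix an integer $J\ge p/2$. For smooth $g$, Taylor's theorem gives, uniformly on $[0,1]$,

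$$B_h[g,f_0]=\sum_{k=1}^Jh^{2k}D_kg+O(h^{2J+2}),\qquad D_kg=\frac{\mu_{2k}}{(2k)!}\big[(gf_0)^{(2k)}-gf_0^{(2k)}\big].$$

The operator $D_1g=\mu_2(f_0^2g')'/(2f_0)$ maps $C^\infty[-1,2]$ onto itself, and annihilates $g_0=m_{f_0}$. Choose successively smooth functions $g_1,\ldots,g_{J-1}$ with

$$D_1g_j=-\sum_{k=2}^{j+1}D_kg_{j+1-k}.$$

Let $b=2+\sup|f_0^2g_1'|$, and put $\bar m=(1+bh^2)\sum_{j<J}h^{2j}g_j$. Then

$$B_h[\bar m,f_0]=O(h^p),\qquad f_0^2\bar m'=1+h^2\rho, \tag{5.1}$$

where $\rho$ is smooth and, for small $h$, satisfies $1\le\rho\le C$ and $|\rho'|\le C$.

Next the excess slope is absorbed by a ripple. Define $a(x)>0$ by

$$(1-a^2)^{-3/2}=1+h^2\rho .$$

Since $\rho\ge1$, the function $a$ is smooth and $|a|+|a'|\le Ch$. For $\omega\ge1$ set

$$f_1(x)=f_0(x)[1+a(x)\cos\omega x].$$

Then $f_1-f_0$ is $O(h)$ and its derivative is $O(h\omega)$. Hence $f_1$ is positive for small $h$, and

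$$\|f_1-f_0\|_\alpha\le C_0h\omega^\alpha. \tag{5.2}$$

The mean of $(1+a\cos\theta)^{-2}$ over a period in $\theta$ is $(1-a^2)^{-3/2}$. So, by (5.1), both $f_1-f_0$ and $m_{f_1}'-\bar m'$ have the form $w(x,\omega x)$, where $w(x,\theta)$ is $2\pi$-periodic with mean zero in $\theta$, and $|w|+|\partial_xw|\le Ch$.

For such a $w$ put $W(x,\theta)=\int_0^\theta w(x,\theta')d\theta'$. Both $W$ and $\partial_xW$ are $O(h)$, and

$$\omega\,w(x,\omega x)=\frac d{dx}\big[W(x,\omega x)\big]-(\partial_xW)(x,\omega x).$$

It follows that, uniformly on $[-1,2]$,

$$\int_0^x(f_1-f_0)=O(h/\omega),\qquad\int_0^x(m_{f_1}'-\bar m')=O(h/\omega). \tag{5.3}$$

Now decompose

$$B_h[m_{f_1},f_1]=B_h[m_{f_1}-\bar m,f_1]+B_h[\bar m,f_1-f_0]+B_h[\bar m,f_0].$$

The first term is $O(h/\omega)$ by the second part of (5.3). In the second term, integrate by parts. The function $y\mapsto K_h(y-x)[\bar m(y)-\bar m(x)]$ is absolutely continuous, vanishes outside an interval of length $2h$, and has derivative $O(1/h)$. So this term is also $O(h/\omega)$, by the first part of (5.3). The third term is $O(h^p)$.

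Choosing $\omega=(\varepsilon/(C_0h))^{1/\alpha}$ and recalling (5.2) completes the proof. ∎

Let $h_n=n^{-1/(2p+1)}$. Since $1/(2p+1)=\alpha/(2+3\alpha)$, the condition on $\delta$ gives $h_n\in H_n$. Let $\mathcal O_k$ be the set of $f\in\mathcal F_\alpha$ for which the pair $(m_f,f)$ satisfies

$$s_2(h_n)<L_n^{1/2}h_n^{2p}\qquad\text{for some }n\ge k .$$

For fixed $n$ the left side is continuous in $f$, so $\mathcal O_k$ is open. By Lemma 6 it is dense.

Let $\mathcal E$ be the set of $f\in\mathcal F_\alpha$ with $f''=\lambda f$ on $(0,1)$ for some $\lambda$. For a fixed nonnegative, nonzero test function $\psi$, one has $\lambda=\int f\psi''/\int f\psi$. So the equation passes to uniform limits, and $\mathcal E$ is closed. It has empty interior, since its members are analytic on $(0,1)$ and adding a small bump destroys this.

The space $\mathcal F_\alpha$ is open in a Banach space. By Baire's theorem, $\bigcap_k\mathcal O_k\setminus\mathcal E$ is a dense $G_\delta$ subset of it.

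Take $f$ in this subset. Extend it to a nonnegative, compactly supported function of Hölder exponent $\alpha$, and normalize it to a density. This multiplies $s_2(h)$, for $h\le1$, by a constant. Let $m$ be $m_f$, computed before normalization and continued by constants outside $[-1,2]$. Let $Y-m(X)$ be standard normal and independent of $X$. Then (A.2) and (A.3) hold, the pair is not exact, and for infinitely many $n$

$$R_n\le(v+CL_n^{1/2})\,n^{-2p/(2p+1)} .$$

Since $2p/(2p+1)=(2+2\alpha)/(2+3\alpha)$, Theorem 2 is proved. ∎

## 6. PROOF OF THEOREM 3

There is no loss in assuming $\alpha\le1/2$. For $1\le r\le4$ put $r^+=\min(4,r+\alpha)$, and let $K_h^\circ(x)=h^{-1}K^\circ(x/h)$. The link with the jackknifed kernel is given by

**Lemma 7:** Suppose that $f^2m'=1$ on $U$ and $m\in W^r_{loc}(U)$, where $1\le r\le4$. Then for $\chi\in C_c^\infty(U)$,

$$\big\|\chi B_h/f-[K_h^\circ*(\chi m)-\chi m]\big\|=O(h^{r^+}).$$

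*Proof of Lemma 7.* Let $u=m'$ and $d_t=u(x+ht)/u(x)-1$. Then

$$B_h/f=hu\int K(t)\int_0^t(1+d_t)^{-1/2}(1+d_s)\,ds\,dt .$$

Write $(1+a)^{-1/2}(1+b)=(1+b)-a/2+\Psi(a,b)$. The term $1+b$ contributes $K_h*m-m$. The term $-a/2$ contributes

$$-\frac h2\int tK(t)\,m'(x+ht)\,dt=\frac12\int(tK(t))'\,m(x+ht)\,dt .$$

Hence $B_h/f=K_h^\circ*m-m+Q$, where

$$Q=hu\int_0^1K(t)\int_0^t[\Psi(d_t,d_s)-\Psi(d_{-t},d_{-s})]\,ds\,dt .$$

The function $\Psi$ is smooth near the origin, where it vanishes together with its gradient. Comparing each of $\Psi(z)$ and $\Psi(z')$ with $\Psi(-z)$ gives, for small $z,z'\in\mathbb R^2$,

$$|\Psi(z)-\Psi(z')|\le C|z|^3+C(|z|+|z'|)\,|z+z'| .$$

Since $u\in W^{r-1}_{loc}$, uniformly in $|t|\le1$,

$$\|\chi d_t\|=O(h^{\min(r-1,1)}),\qquad\|\chi(d_t+d_{-t})\|=O(h^{\min(r-1,2)}).$$

Also $d_t=O(h^\beta)$ uniformly on the support of $\chi$. Here $\beta=\alpha$ if $r\le2$, while Sobolev's embedding allows $\beta=1/2$ if $2<r\le5/2$, and $\beta=1$ if $r>5/2$. In each of the three cases,

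$$\|\chi Q\|=O\big(h^{2\beta+\min(r,2)}+h^{\beta+\min(r,3)}\big)=O(h^{r^+}).$$

It remains to move $\chi$ inside the convolution. By Taylor's theorem,

$$K_h^\circ*(\chi m)-\chi\,(K_h^\circ*m)=\sum_{j=1}^3\frac{h^j\chi^{(j)}}{j!}\int t^jK^\circ(t)\,m(x+ht)\,dt+O(h^4).$$

The moments of $K^\circ$ of orders 1, 2 and 3 vanish. So the Fourier transform of $t^jK^\circ(t)$ is $O(\min(|\omega|^{4-j},1))$, and the $j$th term has norm $O(h^{j+\min(r,4-j)})=O(h^{r^+})$. ∎

By (4.3),

$$\|K_h^\circ*(\chi m)-\chi m\|^2=\frac14\int\sigma(h\xi)^2\,|\widetilde{\chi m}(\xi)|^2d\xi. \tag{6.1}$$

*Proof of (ii).* The case of constant $m$ is trivial, so let $f^2m'=1$. Take $\chi=1$ on $[0,1]$. By Lemma 2, (6.1) is $O(h^8)$ when $p=4$. When $p<4$ it is at most

$$Ch^8+C\sum_{j\ge0}\min\{(2^jh)^8,1\}\,2^{-2jp}=O(h^{2p}).$$

Lemma 7, with $r=p-\alpha$, now gives $s_2(h)=O(h^{2p})$. Take $h=n^{-1/(2p+1)}$, which lies in $H_n$ by (A.4).

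*Proof of (i) and (iii).* By hypothesis, a minimizer $h$ in (2.1) satisfies

$$h\ge c\,n^{-1/(2p+1)},\qquad\|B_h\|_{[0,1]}=O(n^{-p/(2p+1)})$$

for some $c>0$. Given a small $t>0$, use the largest $n$ with $cn^{-1/(2p+1)}\ge t$. This provides $h=h(t)$ such that, as $t\to0$,

$$t\le h\to0,\qquad\|B_h\|_{[0,1]}=O(t^p). \tag{6.2}$$

Since $p>2$, Lemma 1 shows that the pair is matched. If $m$ is constant there is nothing more to prove, so assume (4.2). In particular $m\in W^1_{loc}(0,1)$.

Suppose that $m\in W^r_{loc}(0,1)$ with $1\le r<p$, and let $\chi\in C_c^\infty(0,1)$. Since $h$ may be much larger than $t$, two bounds on $[\chi m]_t$ are needed.

For the first, note that $\sigma(h\xi)$ is bounded away from zero when $t|\xi|\ge1$. So Lemma 7, (6.1) and (6.2) give

$$[\chi m]_t=O(t^p+h^{r^+}). \tag{6.3}$$

For the second, put $M=m+B_h/F$, in the notation of Lemma 4. By (4.7), $M'=A/F-B_hF'/F^2$. Thus $M'$ and $hM''$ are fixed polynomials in

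$$1/F,\quad hF',\quad h^2F'',\quad A,\quad hA',\quad B_h/h,\quad B_h'. \tag{6.4}$$

Let $I\subset(0,1)$ be a compact interval whose interior contains the support of $\chi$. Two standard facts about $W^{r-1}(I)\cap L^\infty(I)$ will be used (Runst and Sickel (1996), chapters 4 and 5). It is a Banach algebra. Also, composition with a smooth function on $(0,\infty)$ preserves norm boundedness of any family taking values in a fixed compact subset of $(0,\infty)$.

The small translates of $u$, and hence those of $f=u^{-1/2}$, are bounded in this algebra. By (4.7) and (4.8), so are all the functions (6.4), uniformly in $h$. It follows that the norm of $\chi M$ in $W^{r+1}$ is $O(1/h)$. With (6.2) this gives

$$[\chi m]_t=O(t^p+t^{r+1}/h). \tag{6.5}$$

The smaller of $h^{r^+}$ and $t^{r+1}/h$ is at most their geometric mean with weights $1/(r^++1)$ and $r^+/(r^++1)$. This mean does not involve $h$. So (6.3) and (6.5) yield

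$$[\chi m]_t=O(t^p+t^{\gamma(r)}),\qquad\gamma(r)=r+\frac{r^+-r}{r^++1}. \tag{6.6}$$

Hence $m\in W^{r'}_{loc}$ for all $r'<\min(p,\gamma(r))$. The function $\gamma$ is continuous, and $\gamma(r)>r$ on $[1,4)$. Therefore the supremum of the $r$ with $m\in W^r_{loc}$ cannot be less than $p$.

If $p<4$, choose $r<p$ with $\gamma(r)\ge p$. Then (6.6) states that $m\in\mathcal S^p_{loc}(0,1)$.

If $p=4$, then $m\in W^2_{loc}$, so $\phi\in W^1_{loc}$ and (4.5) applies. By (6.2), $h^{-4}fB_h$ is bounded in $L^2(0,1)$ along a sequence. Hence $q=\phi''+\phi'^2$ has $q'\in L^2(0,1)$. The equation $\phi''=q-\phi'^2$ gives in turn $\phi\in C^1$, $\phi\in C^2$ and $\phi\in W^3_{loc}$. Thus $m\in W^4_{loc}$, which proves (i).

If moreover $R_n=o(n^{-8/9})$, then $h^{-4}\|B_h\|_{[0,1]}\to0$ along the same sequence. So $q'=0$, and $f''=qf$ with $q$ constant. This proves (iii), and with it Theorem 3. ∎

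## REFERENCES

ADAMOWICZ, T., KIJOWSKI, A. and SOULTANIS, E. (2020). Asymptotically mean value harmonic functions in doubling metric measure spaces. arXiv:2005.13902.

BALOGH, Z.M., IBROGIMOV, O.O. and MITYAGIN, B.S. (2016). Functional equations and the Cauchy mean value theorem. Aequationes Math. 90, 683-697.

BOSE, A.K. (1965). Functions satisfying a weighted average property. Trans. Amer. Math. Soc. 118, 472-487.

BUTZER, P.L. and NESSEL, R.J. (1971). Fourier Analysis and Approximation. Academic Press, New York.

CONTI, S., DE LELLIS, C. and SZÉKELYHIDI, L. (2012). h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. Nonlinear Partial Differential Equations, Abel Symposia 7, 83-116.

FAN, J. (1992). Design-adaptive nonparametric regression. J. Amer. Statist. Assoc. 87, 998-1004.

GIAQUINTA, M. (1983). Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press.

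HÄRDLE, W. and MARRON, J.S. (1983). Optimal bandwidth selection in nonparametric regression function estimation. Technical report, University of North Carolina at Chapel Hill.

HÄRDLE, W. and MARRON, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. Ann. Statist. 13, 1465-1481.

ISETT, P. (2018). A proof of Onsager's conjecture. Ann. of Math. 188, 871-963.

JONES, M.C. and FOSTER, P.J. (1993). Generalized jackknifing and higher order kernels. J. Nonparametr. Statist. 3, 81-94.

KERKYACHARIAN, G. and PICARD, D. (1993). Density estimation by kernel and wavelets methods: optimality of Besov spaces. Statist. Probab. Lett. 18, 327-336.

KIJOWSKI, A. (2018). Characterization of mean value harmonic functions on norm induced metric measure spaces with weighted Lebesgue measure. arXiv:1804.10005.

MARRON, J.S. and HÄRDLE, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. J. Multivariate Anal. 20, 91-113.

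NADARAYA, E.A. (1964). On estimating regression. Theory Probab. Appl. 9, 141-142.

NASH, J. (1954). $C^1$ isometric imbeddings. Ann. of Math. 60, 383-396.

ROSENBLATT, M. (1969). Conditional probability density and regression estimators. Multivariate Analysis II (ed. P.R. Krishnaiah), 25-31.

RUNST, T. and SICKEL, W. (1996). Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. De Gruyter, Berlin.

SCHUCANY, W.R. and SOMMERS, J.P. (1977). Improvement of kernel type density estimators. J. Amer. Statist. Assoc. 72, 420-423.

STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040-1053.

WATSON, G.S. (1964). Smooth regression analysis. Sankhyā Ser. A 26, 359-372.
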